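# The Backhaul Cost of Channel Knowledge in Coordinated Multicell Transmission over Fast Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Distributed multicell beamforming aims to obtain the gains of joint transmission without collecting all channel coefficients. We determine how much channel information must nevertheless cross the backhaul. Any number of $N$-antenna base stations serve $K_r$ single-antenna terminals. Each base station knows all data and its own channels, and the fading is independent between base stations and channel uses. We allow arbitrary codes and any interactive exchange protocol that does not depend on the data. A multiplexing gain $d\gg\sqrt{NK_r}\ln(e+K_r/N)$ is shown to require $(1-o(1))d^2\log_2P$ exchanged bits per channel realization at high power $P$. Sharing a $d\times d$ channel matrix and zero-forcing attains this load, including the leading constant. Without exchange, the multiplexing gain is $O(\sqrt{NK_r}\ln(e+K_r/N))$, however many base stations cooperate.

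## I. INTRODUCTION

Joint transmission from many base stations can give each terminal an interference-free stream. The usual implementation gathers the channel state information (CSI) of the whole network, at a cost that grows quadratically with the number of streams.

Distributed designs try to avoid this cost. In [1], the optimal beamformers for dynamic cooperation clusters were described by a linear number of parameters. Since they also depend on the channels of the other serving base stations, an approximation that needs no CSI exchange was proposed. It applies when each base station has at least as many antennas as terminals to protect. Related local designs appear in [2], [3]. These works leave open whether a better code, helped by a few exchanged parameters, could keep the multiplexing gain when the terminals far outnumber the antennas of one base station. Interference alignment [4] makes this conceivable, and some forms of it use only local CSI [5].

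Existing bounds do not settle the question. Linear precoding with distributed channel estimates was analyzed in [6]. The converse in [7] pools the transmitters' knowledge, which here would give them perfect CSI. The converses in [8], [9] use coefficients that a transmitter does not know precisely, whereas here every input may depend on the exact coefficients that multiply it. Communication bounds for solving linear systems [10] concern a computation that a code need not perform.

Herein, we bound the CSI exchange for arbitrary codes under fast fading and data-independent protocols. The contributions are as follows.

- Let $B$ be the exchange in units of $\log_2P$ bits per channel realization. A multiplexing gain $d$ requires $B\ge d^2[1-30(\Phi/d^2)^{1/5}]$, where $\Phi=NK_r\ln^2(e+K_r/N)$. This holds for any number of base stations, with full data sharing and global CSI at the terminals.
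- For feasible $d$ with $d^2/\Phi\to\infty$, the minimal exchange is $(1+o(1))d^2$. Iterative signaling, alignment and nonlinear coding cannot save any fixed fraction of the load of plain CSI sharing.
- If $B=O(\Phi)$, and in particular without exchange, the multiplexing gain is $O(\sqrt\Phi)$.

The proof borrows several ideas. Comparing codewords with equal noiseless outputs comes from aligned image sets [9]. We also use the rectangle property of protocols [11] and conditionally independent copies [12]. The construction in Section III is inspired by density restoration in communication complexity [13].

*Notation:* $\mathsf H$ and $\mathsf h$ denote entropy and differential entropy, and $\log$ has base 2. Matrix norms are Frobenius norms. The operator $\lfloor\cdot\rceil$ rounds all real and imaginary parts to integers. For a nonnegative sequence $\ell$, $|\ell|=\sum_t\ell_t$.

## II. SYSTEM MODEL

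There are $K_t$ base stations $\mathrm{BS}_j$ with $N$ antennas each and $K_r$ single-antenna terminals $\mathrm{MS}_k$. In channel use $t=1,\dots,n$, $\mathrm{MS}_k$ receives

$$y_k(t)=\sum_{j=1}^{K_t}\mathbf h_{jk}^H(t)\mathbf x_j(t)+z_k(t),\tag{1}$$

where the noise is independent $\mathcal{CN}(0,1)$. Let $\mathbf H_j(t)\in\mathbb C^{K_r\times N}$ have rows $\mathbf h_{jk}^H(t)$. These matrices are independent over $j$ and $t$ and identically distributed over $t$. They have finite second moments and finite differential entropy, and their law does not depend on $P$. Unequal path losses and nonsingular antenna correlation are thus allowed. We write $\mathbf H_j$ for the sequence at $\mathrm{BS}_j$, $\mathbf H(t)$ for all channels at time $t$, and $\mathbf H$ for all channels.

The messages $W=(W_1,\dots,W_{K_r})$ are uniform, mutually independent and independent of $\mathbf H$. Their rates $R_k$ have sum $R$. Each $\mathrm{BS}_j$ knows $W$ and the whole sequence $\mathbf H_j$ in advance. Any choice of the coordination sets $\mathcal C_j$ and data sets $\mathcal D_j$ of [1] is a restriction of this knowledge.

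Before transmitting, the base stations run a deterministic protocol on a shared board. Each bit is a function of the writer's own channels and the earlier bits. The earlier bits determine who writes next and when to stop. The transcript $\Pi$ has at most $B\Lambda$ bits, where

$$\Lambda=n\log P.$$

One unit of $B$ thus corresponds to one complex number per realization at noise-level precision. Private links can be simulated on the board. A central unit without CSI of its own may send any function of $(W,\Pi)$ for free.

The sequence $\mathbf x_j$ is any measurable function of $(W,\Pi,\mathbf H_j)$ with $\sum_t\mathbb E\|\mathbf x_j(t)\|^2\le nP$. $\mathrm{MS}_k$ decodes $W_k$ from $y_k$ and $\mathbf H$.

### A. Problem Formulation

Let $C(P,B)$ be the supremum of sum rates achievable with vanishing error probability as $n\to\infty$. The multiplexing gain is

$$\mathrm{DoF}(B)=\limsup_{P\to\infty}\frac{C(P,B)}{\log P}.$$

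The cut-set bound gives $\mathrm{DoF}(B)\le\min(K_r,NK_t)$. Our main result is the following.

**Theorem 1.** Let $\Phi=NK_r\ln^2(e+K_r/N)$. In the model above, every $d$ with $0<d\le\mathrm{DoF}(B)$ satisfies

$$B\ \ge\ d^2\left[1-30\left(\Phi/d^2\right)^{1/5}\right].\tag{2}$$

The proof occupies Sections III–V. It uses only two properties of the protocol.

**Lemma 1.** $\mathsf H(\Pi)\le B\Lambda$, and $\mathbf H_1,\dots,\mathbf H_{K_t}$ are independent given $\Pi$.

*Proof:* There are at most $2^{B\Lambda}$ transcripts. Each bit of a fixed transcript constrains only its writer's channels, so $\{\Pi=\pi\}$ is a product set [11]. ■

### B. Conventions for the Converse

We write $a\lesssim b$ if $a\le b+O(n\log\log P)$. In Sections II–V, implied constants may depend on all fixed parameters, but not on $n$, $P$ or the code.

A *label* is a family of $O(n)$ nonnegative random integers with total mean $O(\Lambda)$. An integer of mean $a$ has entropy at most $\log(e(1+a))$, so every label has entropy $\lesssim0$.

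Fix a code that is long enough for Fano's inequality to give $\mathsf H(W_k|y_k,\mathbf H)\le n$. Let $Y_k(t)=\lfloor y_k(t)-z_k(t)\rceil$. Then $I(W_k;y_k|Y_k,\mathbf H)\le\mathsf h(y_k-Y_k)-\mathsf h(z_k)=O(n)$, and hence

$$\mathsf H(W_k|Y_k,\mathbf H)\lesssim0.\tag{3}$$

Divide the terminals into disjoint groups $S$ of size $s$, leaving fewer than $s$ ungrouped. Fix thresholds $0=\theta_0<\theta_1<\dots<\theta_q=s$ and put $w_i=\theta_i-\theta_{i-1}$. These parameters are selected in Section V.

## III. CHANNEL DIRECTIONS REVEALED BY THE BACKHAUL

A transcript may reveal arbitrary functions of many channel realizations. In this section, we replace this information by a list of beam directions and precisions. The total size of the list is controlled by $B$, and further directions remain expensive to describe.

Fix a group $S$ and let $\mathbf G_j(t)\in\mathbb C^{s\times N}$ be the corresponding rows of $\mathbf H_j(t)$. A *probe* for $(j,S)$ is a random family $F=(\hat{\mathbf G}(t),\mathbf Q(t))_t$, jointly distributed with $(\Pi,\mathbf H_j)$, such that almost surely

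$$\mathbf Q(t)\succeq\mathbf I_N,\qquad\|(\mathbf G_j(t)-\hat{\mathbf G}(t))\mathbf Q(t)^{1/2}\|\le1.\tag{4}$$

Its *cost* $c(F)=I(F;\mathbf H_j|\Pi)$ is required to be finite. Its *volume* is $v(F)=\mathbb E\sum_t\log\det\mathbf Q(t)$.

**Lemma 2.** There are probes $F_j^{S,i}$, for all $j$, $S$ and $1\le i<q$, with the following properties.

i) $\sum_{j,S,i}w_i\,v(F_j^{S,i})\lesssim B\Lambda$.

ii) Let $F=F_j^{S,i}$. Suppose that a random variable $T$ determines vectors $\mathbf a(t)$ and $\mathbf o(t)$ with $\|\mathbf G_j(t)\mathbf a(t)-\mathbf o(t)\|=O(1+\|\mathbf H(t)\|)$. Then

$$I(T;\mathbf H_j|\Pi,F)\gtrsim(s-\theta_i)\,\mathbb E\sum_t\log\!\big(1+\mathbf a^H(t)\mathbf Q^{-1}(t)\mathbf a(t)\big).$$

*Proof:* For fixed $(j,S)$, define

$$\Gamma_i=\sup_F\{(s-\theta_i)v(F)-c(F)\}.$$

The ellipsoid in (4) has Lebesgue measure proportional to $(\det\mathbf Q(t))^{-s}$. Therefore $c(F)\ge\mathsf h(\mathbf G_j|\Pi)+s\,v(F)-O(n)$, and

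$$\Gamma_i\le\Gamma_0\lesssim-\mathsf h(\mathbf G_j|\Pi).$$

Quantizing with a fixed step and taking $\mathbf Q=\mathbf I_N$ shows that $\Gamma_i\gtrsim0$.

Let $F_j^{S,i}$ come within 1 of $\Gamma_i$. Using this probe in the definition of $\Gamma_{i-1}$ gives $w_iv(F_j^{S,i})\le\Gamma_{i-1}-\Gamma_i+1$. The sum over $i$ is thus $\lesssim-\mathsf h(\mathbf G_j|\Pi)$. Different pairs $(j,S)$ involve disjoint coefficients, so subadditivity and Lemma 1 give $\sum_{j,S}\mathsf h(\mathbf G_j|\Pi)\ge-B\Lambda-O(n)$. This proves i).

For ii), put $\mathbf Q'=\mathbf Q+\mathbf a\mathbf a^H$ and reveal the integers $\rho_t=\lceil\|\mathbf H(t)\|\rceil$, which have total entropy $O(n)$. Consider the norm

$$\|\mathbf X\mathbf Q'^{1/2}\|=\big(\|\mathbf X\mathbf Q^{1/2}\|^2+\|\mathbf X\mathbf a\|^2\big)^{1/2}.$$

The values of $\mathbf G_j(t)$ consistent with $(F,T,\rho_t)$ have diameter $O(1+\rho_t)$ in this norm. They are covered by $O((1+\rho_t)^{2sN})$ unit balls. Naming a ball for each $t$ takes $O(n)$ bits on average. We obtain a probe $F'$ with matrices $\mathbf Q'$ and

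$$c(F')\le c(F)+I(T;\mathbf H_j|\Pi,F)+O(n).$$

Since $\det\mathbf Q'=(1+\mathbf a^H\mathbf Q^{-1}\mathbf a)\det\mathbf Q$, the claim follows from the near-optimality of $F$. ■

From now on, each probe is generated from $(\Pi,\mathbf H_j)$ with independent randomness. By Lemma 1, the channels and probes of different base stations are independent given $\Pi$.

For fixed $(S,i)$, pool the eigenvalues of the $K_t$ matrices $\mathbf Q(t)$. Let $e_r^{S,i}(t)$ be the logarithm of the $r$th largest, or zero if $r>NK_t$. Define

$$E_r^{S,i}=\mathbb E\sum_te_r^{S,i}(t),\qquad v^{S,i}=\sum_jv(F_j^{S,i})=\sum_{r\ge1}E_r^{S,i}.\tag{5}$$

One can think of $E_r^{S,i}$ as the precision of the $r$th best known beam direction in the network.

## IV. SIGNAL RESOLUTION & INTERFERENCE SUPPRESSION

Next, we separate the transmitted signal into a coarse part, which is given to all terminals, and a fine part that spans many dimensions. We then show that interference from the fine part can be suppressed only if many directions are known.

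A *resolution* is a sequence $\ell=(\ell_t)$ of nonnegative integers with any conditional law given $(W,\mathbf H)$. It defines $Z_j^\ell=(\lfloor2^{-\ell_t/2}\mathbf x_j(t)\rceil)_t$ and $Z^\ell=(Z_j^\ell)_j$. Given $(\ell,Z^\ell,\mathbf H)$, the symbol $Y_k(t)$ has $O((1+\|\mathbf H(t)\|^2)2^{\ell_t})$ possible values. Thus

$$\mathsf H(Y_k|\ell,Z^\ell,\mathbf H)\lesssim\mathbb E|\ell|.\tag{6}$$

For integers $\lambda\ge1$, let

$$\varphi(\lambda)=\inf_\ell\ \big\{\mathsf H(Z^\ell|\ell,\mathbf H)+\lambda\,\mathbb E|\ell|\big\}.\tag{7}$$

The choice $\ell_t=\lceil\log(1+\sum_j\|\mathbf x_j(t)\|^2)\rceil$ has $\mathsf H(Z^\ell)=O(n)$ and, by Jensen's inequality, $\mathbb E|\ell|\lesssim\Lambda$. With (3) and (6), this gives

$$\varphi(\lambda)\lesssim\lambda\Lambda,\qquad\mathsf H(W_k,Y_k|\mathbf H)\lesssim\Lambda.\tag{8}$$

For each $\lambda$, fix a resolution $\ell$ within 1 of the infimum in (7), and put

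$$\alpha_\lambda=\mathsf H(Z^\ell|\ell,\mathbf H),\qquad\beta_\lambda=\mathbb E|\ell|,\qquad\tau_S=\mathsf H(Y_S|W_S,\ell,Z^\ell,\mathbf H).$$

Since $\alpha_\lambda+\lambda\beta_\lambda\lesssim\lambda\Lambda$, we have $\beta_\lambda\lesssim\Lambda$, and $\ell$ is a label.

**Lemma 3.** For all positive integers $\lambda$ and $D$,

i) $nR\lesssim s\Lambda+\alpha_\lambda+\sum_S(s\beta_\lambda-\tau_S)$.

ii) $\sum_{\lambda=1}^{2D}\alpha_\lambda\lesssim(D^2+D)\Lambda$.

*Proof:* By (3) and (6),

$$nR_k\lesssim I(W_k;\ell,Z^\ell|\mathbf H)+\beta_\lambda-\mathsf H(Y_k|W_k,\ell,Z^\ell,\mathbf H).$$

The messages are independent, so the mutual informations sum to $\lesssim\alpha_\lambda$. Within a group, the entropies sum to at least $\tau_S$. Each ungrouped terminal has $nR_k\lesssim\Lambda$ by (8). This proves i).

Using the resolution chosen for $\lambda$ in $\varphi(\lambda+1)$ gives $\beta_\lambda\ge\varphi(\lambda+1)-\varphi(\lambda)-1$. Hence $\alpha_\lambda\lesssim(\lambda+1)\varphi(\lambda)-\lambda\varphi(\lambda+1)$. Put $z=\varphi(2D+1)/\Lambda$. Monotonicity and (8) give $\varphi(\lambda)\lesssim\min(\lambda,z)\Lambda$ for $\lambda\le2D$. Therefore

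$$\sum_{\lambda=1}^{2D}\alpha_\lambda\lesssim\sum_{\lambda=1}^{2D}\big(2\varphi(\lambda)-z\Lambda\big)\lesssim\Lambda\sum_{\lambda=1}^{2D}\big(\lambda-|\lambda-z|\big).$$

Pairing $\lambda$ with $\lambda+D$ shows that $\sum|\lambda-z|\ge D^2$, which proves ii). ■

The difference $s\beta_\lambda-\tau_S$ measures the interference-free signal space of group $S$. The next lemma charges it to the probes.

**Lemma 4.** Let $g,r$ be positive integers with $u=gN\ge s$, and let $\lambda=r+2u$. Let $0<p\le1$ satisfy $(q-1)p\le1$, and put $R_S=\sum_{k\in S}R_k$. Then

$$
\begin{aligned}
s\beta_\lambda-\tau_S\lesssim{}&\frac su\,nR_S+\sum_{i=1}^{q-1}\big(w_{i+1}E_r^{S,i}+p\,v^{S,i}\big)\\
&+\big(\theta_1+N+2(q-1)p\lambda+se^{-pg}\big)\Lambda.
\end{aligned}\tag{9}
$$

*Proof:* We construct two codewords that look the same to group $S$. We then bound, from above and below, how much this coincidence reveals about the channels of a random set of base stations. The indices $S$ and $\lambda$ are omitted where possible.

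*Step 1: Refining the resolution.* Let $U=(\ell,Z^\ell,W_S,Y_S)$. Consider resolutions $m$ that are jointly distributed with $(W,\mathbf H,\ell)$ and satisfy $m_t\le\ell_t$ for all $t$. Choose $\tilde\ell$ within 1 of the infimum of

$$\mathsf H(Z^m|m,U,\mathbf H)+(u+r)\,\mathbb E|m|.\tag{10}$$

Put $V=(U,\tilde\ell,Z^{\tilde\ell})$, $\tilde\beta=\mathbb E|\tilde\ell|$ and $\tilde\tau=\mathsf H(Y_S|W_S,\ell,Z^\ell,\tilde\ell,Z^{\tilde\ell},\mathbf H)$. Trying $m=\ell$ in (10), and trying $\tilde\ell$ in (7), give respectively

$$\mathsf H(\tilde\ell,Z^{\tilde\ell}|U,\mathbf H)\lesssim(\lambda-u)(\beta-\tilde\beta),\qquad\mathsf H(\tilde\ell,Z^{\tilde\ell}|\ell,Z^\ell,\mathbf H)\gtrsim\lambda(\beta-\tilde\beta).\tag{11}$$

Subtracting yields

$$u(\beta-\tilde\beta)\lesssim I(\tilde\ell,Z^{\tilde\ell};W_S,Y_S|\ell,Z^\ell,\mathbf H)\le nR_S+\tau-\tilde\tau.$$

Since $s\le u$ and $\tau\ge\tilde\tau$,

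$$s\beta-\tau\lesssim s\tilde\beta-\tilde\tau+\frac su\,nR_S.\tag{12}$$

Moreover, (8) and (11) give

$$\mathsf H(V|\mathbf H)\lesssim\alpha+s\Lambda+\lambda\beta\lesssim2\lambda\Lambda.\tag{13}$$

*Step 2: Two aligned codewords.* Draw $W'$ from the law of $W$ given $(V,\mathbf H)$, with fresh randomness. Then $(W',V,\mathbf H)$ has the same law as $(W,V,\mathbf H)$. Let $\boldsymbol\delta_j(t)$ be the difference between the inputs of $\mathrm{BS}_j$ for $W$ and $W'$. It is a function of $(W,W',\Pi,\mathbf H_j)$. Both messages produce the same $Z^{\tilde\ell}$ and $Y_S$, so

$$\|\boldsymbol\delta_j(t)\|^2\le2N2^{\tilde\ell_t},\qquad\Big\|\sum_j\mathbf G_j(t)\boldsymbol\delta_j(t)\Big\|^2\le2s.\tag{14}$$

With $\mathbf Q(t)$ taken from $F_j^{S,i}$, define

$$\iota_j^i(t)=\big\lceil\log\big(1+\boldsymbol\delta_j^H(t)\mathbf Q^{-1}(t)\boldsymbol\delta_j(t)\big)\big\rceil\le\tilde\ell_t+O(1).$$

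These integers form a label. Let $\kappa_t^i$ be the $g$th largest of them over $j$, or zero if $K_t<g$. We claim that

$$\mathbb E\sum_t\min(\kappa_t^i,\tilde\ell_t)\gtrsim\tilde\beta-E_r^i.\tag{15}$$

To prove this, put $m_t=\min(\tilde\ell_t,\kappa_t^i+\lceil e_r^i(t)\rceil)$. At most $g-1$ base stations have $\iota_j^i(t)>\kappa_t^i$, and at most $r-1$ eigenvalues exceed $2^{e_r^i(t)}$. The antennas of these base stations and the corresponding eigenvectors span a subspace of $\mathbb C^{NK_t}$ of dimension at most $u+r-1$. The stacked vector $\boldsymbol\delta(t)$ has norm $O(2^{\tilde\ell_t/2})$ and lies within $O(2^{m_t/2})$ of this subspace.

Given $W'$, $\mathbf H$, the probes and the labels, there are thus $O(2^{(u+r-1)(\tilde\ell_t-m_t)})$ possible values of $Z^m$ at time $t$. The probes are independent of $(W,W',V)$ given $\mathbf H$. Hence

$$\mathsf H(Z^m|m,U,\mathbf H)\lesssim I(W;W'|U,\mathbf H)+(u+r-1)\,\mathbb E|\tilde\ell-m|.$$

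By the construction of $W'$, the mutual information is at most $\mathsf H(V|U,\mathbf H)\lesssim\mathsf H(Z^{\tilde\ell}|\tilde\ell,U,\mathbf H)$. Trying $m$ in (10) now gives $\mathbb E|\tilde\ell-m|\lesssim0$. Since $m_t\le\min(\kappa_t^i,\tilde\ell_t)+e_r^i(t)+1$, (15) follows.

*Step 3: An upper bound on the revealed information.* Independently of everything else, assign each base station to class $i\in\{1,\dots,q-1\}$ with probability $p$ per class. Otherwise, leave it unassigned. Information quantities below are computed for a fixed assignment and then averaged.

Let $J$ be the set of assigned base stations. Number them $1,\dots,|J|$ in order of increasing class. For $j\in J$, use the probe $F_j=(\hat{\mathbf G}_j,\mathbf Q_j)$ and the integers $\iota_j$ of its class $i(j)$. Put $F=(F_j)_{j\in J}$ and

$$\mu_0(t)=0,\qquad\mu_j(t)=\max(\mu_{j-1}(t),\iota_j(t)),\qquad\mathbf a_j(t)=\lfloor2^{-\mu_{j-1}(t)/2}\boldsymbol\delta_j(t)\rceil.$$

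Let $T=(W,W',\mu,\mathbf a)$, $O=(\mathbf H_{J^c},\Pi)$ and

$$\mathcal I=I(T;\mathbf H_J|O,F).$$

The probes are independent of $(W,W')$ given $\mathbf H$, and $\mu$ is a label. Thus

$$\mathcal I\lesssim I(W,W';\mathbf H_J|O)+\mathsf H(\mathbf a|\mu,F).\tag{16}$$

Since $W'$ is independent of $\mathbf H$, the first term equals $\mathsf H(W|W',O)-\mathsf H(W|W',\mathbf H)$. Let $V_0=(\ell,\tilde\ell,Z_{J^c}^\ell,Z_{J^c}^{\tilde\ell},W_S)$. Given $O$ and the labels $\ell,\tilde\ell$, either of $W$ and $W'$ determines $V_0$. Consequently,

$$\mathsf H(W|W',O)\lesssim\mathsf H(W|V_0,O)=\mathsf H(W,V_0|O)-\mathsf H(V_0|O)\lesssim\mathsf H(W)-\mathsf H(V_0|\mathbf H).$$

Also, $\mathsf H(W|W',\mathbf H)\ge\mathsf H(W)-\mathsf H(V|\mathbf H)$. With $X_j=(Z_j^\ell,Z_j^{\tilde\ell})$, we obtain

$$I(W,W';\mathbf H_J|O)\lesssim\mathsf H(V|V_0,\mathbf H)\le\tilde\tau+\mathsf H(X_J|X_{J^c},\ell,\tilde\ell,\mathbf H).$$

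In the original, fixed numbering of all base stations, the last entropy is at most $\sum_{j\in J}\mathsf H(X_j|X_{<j},\ell,\tilde\ell,\mathbf H)$. Its average is therefore at most $(q-1)p\,\mathsf H(V|\mathbf H)$.

For the second term of (16), note that $\mathbf a_j(t)$ is the rounding of a point of the ellipsoid

$$\{\mathbf b:\ \mathbf b^H\mathbf Q_j^{-1}\mathbf b\le2^{\mu_j-\mu_{j-1}}\}.$$

All semi-axes are at least 1, so there are $O(2^{N(\mu_j-\mu_{j-1})}\det\mathbf Q_j)$ possible values. Summing the logarithms over $j$ and $t$ gives $\mathsf H(\mathbf a|\mu,F)\lesssim N\Lambda+\sum_{j\in J}v(F_j)$. By (13), the average $\bar{\mathcal I}$ satisfies

$$\bar{\mathcal I}\lesssim\tilde\tau+\big(N+2(q-1)p\lambda\big)\Lambda+p\sum_iv^i.\tag{17}$$

*Step 4: A lower bound on the revealed information.* Return to the numbering of $J$ by class. Let $T_j=(T,O,F,(\mathbf H_{j'})_{j'\in J,\,j'>j})$. The chain rule and the independence of the base stations given $\Pi$ yield

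$$\mathcal I=\sum_{j\in J}I(T_j;\mathbf H_j|\Pi,F_j).\tag{18}$$

We show that $T_j$ determines $\mathbf G_j(t)\mathbf a_j(t)$ up to an error $O(1+\|\mathbf H(t)\|)$. Suppress $t$. For $j'\notin J$ and for $j'>j$, it determines $\mathbf G_{j'}\boldsymbol\delta_{j'}$ exactly. For $j'<j$ in $J$, put $\hat{\boldsymbol\delta}_{j'}=2^{\mu_{j'-1}/2}\mathbf a_{j'}$. Then

$$\mathbf G_{j'}\boldsymbol\delta_{j'}-\hat{\mathbf G}_{j'}\hat{\boldsymbol\delta}_{j'}=(\mathbf G_{j'}-\hat{\mathbf G}_{j'})\boldsymbol\delta_{j'}+\hat{\mathbf G}_{j'}(\boldsymbol\delta_{j'}-\hat{\boldsymbol\delta}_{j'}).$$

By (4), the first term has norm at most $2^{\iota_{j'}/2}\le2^{\mu_{j-1}/2}$. The second has norm $O((1+\|\mathbf H(t)\|)2^{\mu_{j-1}/2})$. The second inequality in (14) therefore determines $\mathbf G_j\boldsymbol\delta_j$ to the latter accuracy. Scaling by $2^{-\mu_{j-1}/2}$ and accounting for the rounding in $\mathbf a_j$ proves the assertion.

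Rounding changes the $\mathbf Q_j^{-1}$-norm by $O(1)$, so

$$\log(1+\mathbf a_j^H\mathbf Q_j^{-1}\mathbf a_j)\ge\mu_j-\mu_{j-1}-O(1).$$

Let $\nu_t^i$ be the running maximum $\mu(t)$ after classes $1,\dots,i$. Lemma 2 ii), (18) and summation by parts give

$$\mathcal I\gtrsim\sum_{j\in J}(s-\theta_{i(j)})\,\mathbb E|\mu_j-\mu_{j-1}|=\sum_{i=1}^{q-1}w_{i+1}\,\mathbb E|\nu^i|.$$

If $K_t<g$, then $\nu_t^i\ge\kappa_t^i=0$. Otherwise, $\nu_t^i\ge\kappa_t^i$ unless class $i$ misses all $g$ base stations with the largest $\iota_j^i(t)$. This has probability at most $e^{-pg}$, conditionally on all variables other than the assignment. By (15), the average of $\mathbb E|\nu^i|$ is $\gtrsim\tilde\beta-E_r^i-e^{-pg}\Lambda$. Since $\sum_{i=1}^{q-1}w_{i+1}=s-\theta_1$,

$$\bar{\mathcal I}\gtrsim s\tilde\beta-\sum_iw_{i+1}E_r^i-(\theta_1+se^{-pg})\Lambda.\tag{19}$$

Combining (12), (17) and (19) gives (9). ■

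## V. LOWER BOUND ON THE CSI EXCHANGE

The probes do not depend on $r$. We can therefore apply Lemma 4 for many values of $r$ and charge each application to a different eigenvalue in (5). This produces the leading constant in (2).

*Proof of Theorem 1:* By continuity, we may assume $d<\mathrm{DoF}(B)$. We may also assume $B\le d^2$ and that the bracket in (2) is positive. Put

$$c=\ln(e+K_r/N),\qquad\varepsilon=(10\Phi/d^2)^{1/5}.$$

Then $\varepsilon<1/18$. Since $d\le K_r$, we have $d\ge10c^2N/\varepsilon^5$. Select

$$s=\lceil\varepsilon^2d\rceil,\qquad g=\lceil\varepsilon d/N\rceil,\qquad p=c/g,\qquad\theta_1=cN/\varepsilon^2,\qquad D=\lfloor d\rfloor.$$

These satisfy $\theta_1<s\le\varepsilon d\le u\le2\varepsilon d$, $s/u\le2\varepsilon$ and $p\le cN/(\varepsilon d)$.

Let $w_i=\theta_1(1+\varepsilon)^{i-1}$, truncating the last increment so that $\theta_q=s$. From $\theta_{q-1}<s$, we get $(1+\varepsilon)^{q-1}<1+K_r/N$. Hence $q-1\le2c/\varepsilon$ and $(q-1)p\le1$.

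For arbitrarily large $P$, take codes as in Section II-B with $nR\ge d\Lambda$. Let $1\le r\le2D-2u$, so that $\lambda=r+2u\le2d$. Sum (9) over the at most $K_r/s$ groups. The error terms satisfy

$$\frac{K_r}s\big(\theta_1+N+2(q-1)p\lambda\big)\le\frac{10c^2NK_r}{\varepsilon^4d}=\varepsilon d,\qquad K_re^{-pg}\le N\le\varepsilon d,$$

and, by Lemma 2 i),

$$p\sum_{S,i}v^{S,i}\lesssim\frac{pB}{\theta_1}\Lambda\le\varepsilon d\Lambda.$$

Lemma 3 i), together with $s\le\varepsilon d$, $s/u\le2\varepsilon$ and $w_{i+1}\le(1+\varepsilon)w_i$, now gives

$$(1-6\varepsilon)d\Lambda\lesssim\alpha_{r+2u}+(1+\varepsilon)\sum_{S,i}w_iE_r^{S,i}.$$

Sum over $r$ and apply (5), Lemma 2 i) and Lemma 3 ii). Dividing by $\Lambda$ and letting $P\to\infty$ yields

$$(2D-2u)(1-6\varepsilon)d\le D^2+D+(1+\varepsilon)B.$$

Since $2Dd-D^2\ge d^2-1$ and $1+d\le\varepsilon d^2$,

$$(1+\varepsilon)B\ge d^2-1-d-16\varepsilon d^2\ge(1-17\varepsilon)d^2.$$

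Thus $B\ge(1-18\varepsilon)d^2$, and (2) follows from $18\cdot10^{1/5}<30$. ■

As a remark, the conditional independence in Lemma 1 cannot be dropped. Suppose that $NK_t\ge K_r$ and that an outside observer announces the Gram matrix $\sum_j\mathbf H_j(t)\mathbf H_j^H(t)$. Each base station could then compute its part of the zero-forcing precoder. This Hermitian matrix amounts to only $K_r^2/2$ complex numbers. For $N=o(K_r)$, Theorem 1 shows that base stations that start from local knowledge need twice as much.

## VI. AN ASYMPTOTICALLY OPTIMAL STRATEGY

The bound is attained by zero-forcing with quantized CSI, whose analysis is standard [14].

**Strategy 1.** Let $M=\min(K_r,NK_t,\lfloor\sqrt B\rfloor)$, $0<\gamma<1$ and $\rho>0$.

- First, fix $M$ terminals and $M$ antennas, with channel matrix $\mathbf A(t)$. The base stations clip its entries at magnitude $\rho$, quantize them with step $P^{-(1-\gamma)/2}$ and announce the result $\hat{\mathbf A}(t)$.
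- Second, if $\|\hat{\mathbf A}^{-1}(t)\|\le\rho$, transmit $\hat{\mathbf A}^{-1}(t)\mathbf s(t)$, where $\mathbf s(t)$ contains independent Gaussian code symbols of power $P/\rho^2$. Otherwise, remain silent.

**Theorem 2.** Let $B^\star(d)=\inf\{B:\mathrm{DoF}(B)\ge d\}$. Consider any sequence of networks from Section II and targets $d\le\min(K_r,NK_t)$ with $d^2/\Phi\to\infty$. Then

$$B^\star(d)=(1+o(1))\,d^2.$$

*Proof:* Strategy 1 exchanges $M^2(1-\gamma)\log P+O(1)$ bits per realization, which is within the budget for large $P$. When $\|\mathbf A\|$ and $\|\hat{\mathbf A}^{-1}\|$ are at most $\rho$, the desired power is of order $P$ and the interference power is $O(P^\gamma)$. Since $\mathbf A$ is almost surely invertible, the probability of this event tends to 1 as first $P$ and then $\rho$ grow. Letting $\gamma\to0$ gives $\mathrm{DoF}(B)\ge M$. Hence $B^\star(d)\le\lceil d\rceil^2$, and Theorem 1 gives the matching lower bound. ■

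Theorem 2 covers every fixed feasible multiplexing gain per terminal when $N=o(K_r)$. For example, let $N=1$ and $K_t=K_r$. Alignment with global CSI achieves $K_r/2$ without data sharing [4]. Any scheme in our model with this gain needs $B\ge(1/4-o(1))K_r^2$, even if all data is shared.

**Corollary 1.** In the model of Section II, $\mathrm{DoF}(B)\le\max(\sqrt{2B},\,60^{5/2}\sqrt\Phi)$ for every $K_t$.

*Proof:* If $d^2\ge60^5\Phi$, then (2) gives $B\ge d^2/2$. ■

In particular, suppose that the base stations exchange $O(K_r)$ parameters of $O(\log P)$ bits each. This is the size of the parametrization in [1] when $K_t=O(K_r)$. The multiplexing gain per terminal then tends to zero as $K_r/N\to\infty$, whatever the parameters represent.

For nearly full multiplexing gain, the result extends to block fading.

**Corollary 2.** Let each realization last for a fixed number $T_c$ of channel uses, with $B\log P$ exchanged bits per realization. If $N=o(K_r)$, a multiplexing gain $K_r-o(K_r)$ requires $B\ge(1-o(1))K_r^2$.

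*Proof:* Take a code over $n$ blocks with multiplexing gain $d$, and keep only the first channel use of each block. Each terminal loses at most $(T_c-1)\Lambda+O(n)$ bits of mutual information about its message. The remaining symbols form an inner code for the model of Section II with power at most $T_cP$. Independent random outer codes achieve the remaining mutual informations. Hence $\mathrm{DoF}(B)\ge T_cd-(T_c-1)K_r=K_r-o(K_r)$, and Theorem 1 applies. ■

## VII. CONCLUSION

We studied base stations that share all data, observe their own fast fading channels and exchange CSI through any data-independent protocol. When $d^2\gg NK_r\ln^2(e+K_r/N)$, the minimal exchange for a feasible multiplexing gain $d$ is asymptotically $d^2$ complex numbers per realization. In this regime, a short description of the optimal beamformers does not translate into a small backhaul load.

Several questions remain open. The constants in the error term are large, so the bounds describe scaling and are not informative for small networks. Without exchange, the multiplexing gain lies between the value $\min(N,K_r)$ of local zero-forcing and $O(\sqrt\Phi)$, and we have not closed this gap. Protocols in which base stations exchange data-dependent messages are not covered, and block fading is covered only by Corollary 2.
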